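\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \textit{#2}\par\smallskip}

\begin{document}
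\title{Risk-sensitive Nonzero-sum Stochastic Differential Games\\ under a Sharp Integrability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-player risk-sensitive stochastic differential games with controlled drift, in weak formulation and on a finite horizon, under the generalized Isaacs condition with continuous equilibrium Hamiltonians. Hamad\`ene and Mu found a Nash equilibrium point for Markovian games with a drift of linear growth and subquadratic costs. We replace these growth restrictions by the uniform integrability, over all controls, of the exponential costs weighted by the Girsanov densities. The coefficients are bounded in the action variable, but they may be unbounded in the state and depend on its path. The condition is sharp: given nonnegative random bounds on the drift and the costs, it holds for these bounds if and only if every such game obeying them has an equilibrium with finite costs. Finite costs alone do not suffice, even for two risk-averse players. For Markovian games with bounded, locally Lipschitz volatility we reach costs of quadratic growth on every horizon shorter than the explosion time of a Riccati equation. From that time on, all costs may be infinite.
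\end{abstract}

\noindent\textbf{Keywords}: risk-sensitive game; Nash equilibrium point; backward stochastic differential equation; uniform integrability; unbounded coefficients.

\medskip
\noindent\textbf{AMS subject classification:} 91A15; 49N70; 60H10.

\section{Introduction}

Let $N$ players act on the drift of a system
\begin{equation}\label{intro}
dX_t=f(t,X,u_t)\,dt+\sigma(t,X)\,dB_t,\qquad t\le T,\quad X_0=x_0,
\end{equation}
where $B$ is a Brownian motion and $u=(u^1,\dots,u^N)$ collects their controls. Player $i$ incurs a total cost $G^i_u=\int_0^Th_i(t,X,u_t)\,dt+g^i(X)$ and evaluates it by the certainty equivalent
\[
J^i(u)=\theta_i^{-1}\ln\E\big[e^{\theta_iG^i_u}\big].
\]
She is risk-averse if $\theta_i>0$ and risk-seeking if $\theta_i<0$. A control $u^*$ is a \textit{Nash equilibrium point} if no player can lower her own $J^i$ by changing only her own component. Since the criterion is exponential, rare large costs weigh heavily. We ask how large the coefficients may be if an equilibrium is still to exist.

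The approach through backward stochastic differential equations (BSDEs) goes back to Hamad\`ene, Lepeltier and Peng \cite{HLP} for risk-neutral Markovian games; see \cite{HM0} for unbounded drifts and \cite{HSW} for an infinite horizon. El Karoui and Hamad\`ene \cite{EH} treated risk-sensitive games with a bounded drift. The work closest to ours is that of Hamad\`ene and Mu \cite{HM}. Under the generalized Isaacs condition with continuous equilibrium Hamiltonians, they obtain an equilibrium when the game is Markovian, $\sigma$ is Lipschitz, bounded and uniformly elliptic, and
\begin{equation}\label{HMgrowth}
|f|\le C(1+|x|),\qquad |h_i|+|g^i|\le C(1+|x|^\gamma)\quad\text{with }\gamma<2 .
\end{equation}

The associated BSDE is a diagonally quadratic system. For bounded terminal values, such systems are solved by Hu and Tang \cite{HT} under Lipschitz-type conditions, and by Xing and \v Zitkovi\'c \cite{XZ} in the Markovian case. Fan, Hu and Tang \cite{FHT1} allow terminal values with exponential moments of every order when the $i$-th generator depends on $z$ only through $z^i$, in a convex or concave way; see also \cite{FHT2}. Systems with merely continuous generators are studied in \cite{HuMa} for discrete functionals of a diffusion and in \cite{BR} in the sense of weak solutions. Wang \cite{Wang} solves a two-player risk-sensitive game with quadratic effort costs for all bounded path-dependent terminal payoffs. We know of no earlier result that determines exactly how large the data may be.

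We keep the Isaacs hypothesis of \cite{HM}. As there, the controls act through Girsanov densities $\zeta^u_T$, and the coefficients are bounded in the action variable. In this framework we prove the following.
\begin{itemize}
\item \textit{Existence} (Theorem \ref{main}). If $\{\zeta^u_Te^{\theta_iG^i_u}\}_u$ is uniformly integrable for each $i$, there is an equilibrium with finite costs. We need no rate of growth, no moment of higher order, no ellipticity and no Markov structure.
\item \textit{Sharpness} (Theorem \ref{sharp}). Fix nonnegative random bounds for the drift and the costs. All games obeying these bounds have an equilibrium with finite costs if and only if the bounds satisfy the uniform integrability condition. If they give integrability but not uniform integrability, some game with two risk-averse players has bounded $J^1,J^2$ and no equilibrium at all. This is a statement about classes of games, and the counterexample is in general path-dependent.
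\item \textit{Markovian games} (Section \ref{secM}). Suppose that the coefficients are locally bounded, that the uncontrolled equation is locally Lipschitz, and that $\sigma\sigma^\top\le\varsigma^2I$. Then \eqref{HMgrowth} can be replaced by the one-sided bounds
\[
x\cdot f\le C+a|x|^2,\qquad \theta_ih_i\le C+c|x|^2,\qquad \theta_ig^i\le C+q|x|^2\qquad(c,q\ge0),
\]
provided $T$ is smaller than the explosion time of $\rho'=2\varsigma^2\rho^2+2a\rho+c$, $\rho(0)=q$. For any other $T$ the costs may all be infinite. A sufficiently dissipative drift allows costs of any polynomial growth. If $X$ has transition densities, the equilibrium can be taken in feedback form. The equilibrium theorem of \cite{HM} is a special case.
\end{itemize}

Several ideas in the proofs come from elsewhere. The verification argument follows \cite{EH,HM}. Our condition plays the role that continuity at infinity plays for discrete-time games \cite{FL}. The approximate equilibria come from a delay scheme of Tonelli type, as used for BSDEs in \cite{BR}. To make them converge we combine random subsequences \cite{KS} with the Mittag-Leffler argument for inverse limits. We apply these to closed sets of continuation values, a familiar device in dynamic games \cite{HRR} which also appears in \cite{Wang}. The link between uniform integrability and attainment of suprema is a form of James' theorem, known for risk measures from \cite{JST}. We use it through Simons' inequality \cite{Simons}, and we turn a maximization problem into a game by making one player imitate the other, as in \cite{MT}. In the Markovian case we test weak limits against transition densities, as in \cite{HLP}.

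Section \ref{secS} describes the game and the assumptions. Section \ref{secB} relates costs and equilibria to BSDEs. Section \ref{secE} solves the BSDE system and proves the existence theorem. Section \ref{secN} proves the converse, and Section \ref{secM} deals with Markovian games.

\section{Formulation of the risk-sensitive game}\label{secS}

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,\bp)$, let $(\cF_t)_{t\le T}$ be its augmented filtration, and let $\cP$ be the progressive $\sigma$-algebra. We use the following notation.
\begin{itemize}
\item $\E_t$ is the conditional expectation given $\cF_t$. Martingales are taken continuous, and ``a.e.'' refers to $dt\otimes d\bp$.
\item $\mathcal H^0$ is the space of $\cP$-measurable vector-valued processes $\nu$ with $\int_0^T|\nu_t|^2dt<\infty$ a.s. It is complete for the convergence $\int_0^T|\nu^n_t-\nu_t|^2dt\to0$ in probability.
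\item $\zeta_t(\nu)=\exp\big(\int_0^t\nu_s\,dB_s-\frac12\int_0^t|\nu_s|^2ds\big)$ for $\R^d$-valued $\nu\in\mathcal H^0$.
\item $\delta_n=T2^{-n}$, $D_n=\{j\delta_n:0\le j\le2^n\}$ and $D=\bigcup_nD_n$.
\end{itemize}

Player $i$ chooses her actions in a nonempty Polish space $U_i$, and $U=U_1\times\dots\times U_N$. The set $\cM$ of admissible controls consists of all $\cP$-measurable $U$-valued processes. We write $(a,u^{-i})$ for $u$ with its $i$-th component replaced by $a$. The data of the game are numbers $\theta_i\ne0$, real $\cF_T$-measurable variables $g^i$, and $\cP\otimes\mathcal B(U)$-measurable maps
\[
\varphi:[0,T]\times\Omega\times U\to\R^d,\qquad h_i:[0,T]\times\Omega\times U\to\R .
\]
We omit $\omega$ from the notation and put $\zeta^u=\zeta(\varphi(\cdot,u_\cdot))$.

\medskip\noindent\textbf{Assumptions (A1)}
\begin{description}
\item[(i)] There is a $\cP$-measurable process $k$ with $\int_0^Tk_t\,dt<\infty$ a.s. such that $|\varphi(t,u)|^2+\sum_i|h_i(t,u)|\le k_t$ for all $u\in U$.
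\item[(ii)] $\E[\zeta^u_T]=1$ for every $u\in\cM$.
\end{description}

Let $d\bp^u=\zeta^u_T\,d\bp$, with expectation $\E^u$. By Girsanov's theorem, $B^u=B-\int_0^\cdot\varphi(t,u_t)\,dt$ is a $\bp^u$-Brownian motion. If the $\R^m$-valued state satisfies $dX_t=b_t\,dt+\sigma_t\,dB_t$, then
\[
dX_t=f(t,u_t)\,dt+\sigma_t\,dB^u_t,\qquad f=b+\sigma\varphi ,
\]
which is the weak form of \eqref{intro}. The setting of \cite{HM} is $b=0$ and $\varphi=\sigma^{-1}f$. For $u\in\cM$ define
\[
M^{i,u}_t=\zeta^u_t\exp\Big(\theta_i\int_0^th_i(s,u_s)\,ds\Big),\qquad W^{i,u}=M^{i,u}_T\,e^{\theta_ig^i}.
\]
The \textit{cost} of player $i$ is
\begin{equation}\label{cost}
J^i(u)=\theta_i^{-1}\ln\E^u\Big[e^{\theta_i\{\int_0^Th_i(t,u_t)dt+g^i\}}\Big]=\theta_i^{-1}\ln\E[W^{i,u}].
\end{equation}
It is finite exactly when $W^{i,u}$ is integrable. For $\theta_i=1$ it is the logarithm of the cost used in \cite{HM}, so the equilibria are the same. A control $u^*\in\cM$ is a \textit{Nash equilibrium point} if $J^i(u^*)\le J^i(a,u^{*,-i})$ for every $i$ and every $\cP$-measurable $U_i$-valued process $a$.

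The next assumption takes the place of \eqref{HMgrowth}.

\medskip\noindent\textbf{Assumption (A2).} For each $i$, the family $\{W^{i,u}:u\in\cM\}$ is uniformly integrable under $\bp$.

\medskip
The \textit{Hamiltonians} are $H_i(t,p,u)=p\cdot\varphi(t,u)+h_i(t,u)$ for $p\in\R^d$. We write $z=(z^1,\dots,z^N)\in\R^{Nd}$.

\medskip\noindent\textbf{Assumptions (A3)}
\begin{description}
\item[(i) Generalized Isaacs condition.] There is a $\cP\otimes\mathcal B(\R^{Nd})$-measurable $U$-valued map $\hat u$ such that, for all $(t,\omega,z)$, all $i$ and all $a\in U_i$,
\[
H^*_i(t,z):=H_i\big(t,z^i,\hat u(t,z)\big)\le H_i\big(t,z^i,(a,\hat u^{-i}(t,z))\big).
\]
\item[(ii)] Each $H^*_i$ is continuous in $z$.
\end{description}

\begin{remark}
If $U$ is compact and $\varphi,h_i$ are continuous in $u$, then (A1) only says that the game is well defined. Indeed, one can take for $k$ the maximum over $U$, which is attained along an admissible control. Drifts that are unbounded in the action, as in \cite{Wang}, are not covered. Assumptions (A3) are those of \cite{HM}; the map $\hat u$ itself need not be continuous.
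\end{remark}

\section{Costs, equilibrium points and BSDEs}\label{secB}

Assumptions (A1) are in force in this section. We begin with an identity that is used repeatedly.

\begin{lemma}\label{ito}
Fix $i$, and let $dY_t=-(F_t+\frac{\theta_i}2|Z_t|^2)\,dt+Z_t\,dB_t$ with $Z\in\mathcal H^0$ and $\int_0^T|F_t|\,dt<\infty$ a.s. For every $u\in\cM$, the process $S=M^{i,u}e^{\theta_iY}$ satisfies
\[
dS_t=\theta_iS_t\big(H_i(t,Z_t,u_t)-F_t\big)\,dt+S_t\big(\theta_iZ_t+\varphi(t,u_t)\big)\,dB_t .
\]
\end{lemma}

\begin{proof}
We have $de^{\theta_iY}=\theta_ie^{\theta_iY}(-F\,dt+Z\,dB)$ and $dM^{i,u}=M^{i,u}(\theta_ih_i\,dt+\varphi\,dB)$. The product rule gives the result.
\end{proof}

When $W^{i,u}$ is integrable, we define the continuation cost $Y^{i,u}$ by
\begin{equation}\label{defY}
M^{i,u}_t\,e^{\theta_iY^{i,u}_t}=\E_t[W^{i,u}],\qquad t\le T .
\end{equation}

\begin{proposition}\label{rep}
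Let $W^{i,u}$ be integrable.
\begin{description}
\item[(i)] We have $Y^{i,u}_0=J^i(u)$, and there is $Z^{i,u}\in\mathcal H^0$ such that
\begin{equation}\label{bsdeu}
Y^{i,u}_t=g^i+\int_t^T\Big\{H_i(s,Z^{i,u}_s,u_s)+\frac{\theta_i}2|Z^{i,u}_s|^2\Big\}ds-\int_t^TZ^{i,u}_s\,dB_s .
\end{equation}
\item[(ii)] Let $\tau\le T$ be a stopping time and $E\in\cF_\tau$. Suppose that $W^{i,v}$ is integrable and that $v=u$ a.e. on $\{t>\tau,\ \omega\in E\}$. Then $Y^{i,v}=Y^{i,u}$, and $Z^{i,v}=Z^{i,u}$ a.e., on $\{t\ge\tau,\ \omega\in E\}$.
\end{description}
\end{proposition}

\begin{proof}
The positive martingale $L_t=\E_t[W^{i,u}]$ equals $L_0\zeta_t(\nu)$ for some $\nu\in\mathcal H^0$. Put
\begin{equation}\label{defZ}
Z^{i,u}_t=\theta_i^{-1}\big(\nu_t-\varphi(t,u_t)\big).
\end{equation}
Since $\theta_iY^{i,u}=\ln L-\ln M^{i,u}$, we obtain (i). For (ii), note that $e^{\theta_iY^{i,u}_t}=\E_t[e^{\theta_ig^i}M^{i,u}_T/M^{i,u}_t]$, and that the ratio involves only the restriction of $u$ to $(t,T]$. Finally, $Z^{i,u}_t\,dt=d\langle Y^{i,u},B\rangle_t$.
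\end{proof}

The system associated with the game is
\begin{equation}\label{bsde}
Y^i_t=g^i+\int_t^T\Big\{H^*_i(s,Z_s)+\frac{\theta_i}2|Z^i_s|^2\Big\}ds-\int_t^TZ^i_s\,dB_s,\qquad t\le T,\quad i=1,\dots,N,
\end{equation}
with $Y$ continuous and adapted and $Z\in\mathcal H^0$. We call a solution \textit{regular} if $M^{i,u}e^{\theta_iY^i}$ is of class (D) for every $i$ and every $u\in\cM$. This means that its values at stopping times form a uniformly integrable family.

\begin{theorem}\label{verif}
Assume (A1) and (A3), and let $(Y,Z)$ be a regular solution of \eqref{bsde}. Then $u^*_t=\hat u(t,Z_t)$ is a Nash equilibrium point and $J^i(u^*)=Y^i_0$.
\end{theorem}

\begin{proof}
Let $u=(a,u^{*,-i})$ and $S=M^{i,u}e^{\theta_iY^i}$. By Lemma \ref{ito} and (A3)-(i), the process $S/\theta_i$ is a local submartingale, and a local martingale if $u=u^*$. It is of class (D), so
\[
\theta_i^{-1}e^{\theta_iJ^i(u)}=\theta_i^{-1}\E[S_T]\ge\theta_i^{-1}e^{\theta_iY^i_0},
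\]
with equality for $u=u^*$. The function $y\mapsto\theta_i^{-1}e^{\theta_iy}$ is strictly increasing for either sign of $\theta_i$, and the result follows.
\end{proof}

\section{Existence of regular solutions for the BSDE system}\label{secE}

We will obtain a regular solution as a limit of continuation costs $Y^{u^n}$. We first show that such a sequence is controlled by its values at dyadic times. We then prove a selection lemma that makes these values converge.

\subsection{Estimates in probability}

In this subsection (A1) and (A2) hold. We fix $i$ and drop it from the notation.

\begin{lemma}\label{tight}
The families $\sup_t|\ln M^u_t|$, $\sup_t|Y^u_t|$ and $\int_0^T|Z^u_t|^2dt$, indexed by $u\in\cM$, are bounded in probability. Moreover, for every $\eps>0$,
\begin{equation}\label{equi}
\lim_{\delta\to0}\ \sup_{u\in\cM}\bp\Big(\sup_{|t-s|\le\delta}|\ln M^u_t-\ln M^u_s|>\eps\Big)=0 .
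\end{equation}
\end{lemma}

\begin{proof}
The process $K_t=\int_0^tk_s\,ds$ is finite, continuous and does not depend on $u$. The martingale part of $\ln M^u$ is a time-changed Brownian motion, and the increments of its clock are bounded by those of $K$. The increments of the finite variation part are bounded by a constant times those of $K$. This gives \eqref{equi} and the claim on $\ln M^u$. In particular, the variables $\ln W^u$ are bounded in probability.

Let $L_t=\E_t[W^u]=L_0\zeta_t(\nu)$ and $c=\sup_u\E[W^u]<\infty$. Take $a>c$ and $R,\eps>0$. Stopping $L$ when it first reaches $a$, or when it first enters $(0,\eps]$, we get
\[
\bp\big(\sup_tL_t\ge a\big)\le\frac ca,\qquad \bp\big(\langle L\rangle_T>R\big)\le\frac ca+\frac{a^2}R,\qquad \bp\big(\inf_tL_t\le\eps\big)\le\bp(W^u<\sqrt\eps)+\sqrt\eps .
\]
Hence $\sup_t|\ln L_t|$ and $\int_0^T|\nu_t|^2dt\le\langle L\rangle_T/(\inf_tL_t)^2$ are bounded in probability, uniformly in $u$. We conclude by \eqref{defY} and \eqref{defZ}.
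\end{proof}

\begin{lemma}\label{grid}
Put $\bar Y^u=e^{\theta Y^u}$. For every $\eps>0$ there are integers $R$ and $\ell$ such that
\[
\sup_{u\in\cM}\bp\Big(\sup_{t<T}\big|\bar Y^u_t-\E_t[\bar Y^u_{t^+}\wedge R]\big|>\eps\Big)\le\eps ,
\]
where $t^+$ is the smallest point of $D_\ell$ strictly greater than $t$.
\end{lemma}

\begin{proof}
We drop the index $u$. Given $R$ and $\ell$, let $t_j=j\delta_\ell$ and
\[
O_j=\Big\{\sup_{t_j\le t\le t_{j+1}}\Big|\frac{M_{t_{j+1}}}{M_t}-1\Big|>\frac{\eps}{3R}\Big\},\qquad \Gamma_j=O_j\cup\{\bar Y_{t_{j+1}}>R\}.
\]
These events belong to $\cF_{t_{j+1}}$. Put $O=\bigcup_jO_j$ and $\Gamma=O\cup\{\sup_t\bar Y_t>R\}$. For $t\in[t_j,t_{j+1})$, write $\varrho=M_{t_{j+1}}/M_t$ and $y=\bar Y_{t_{j+1}}$. Considering $O_j$ and its complement separately, we find
\[
|\varrho y-y\wedge R|\le\eps/3+\varrho y\,\one_{\Gamma_j}+R\,\one_{O_j}.
\]
By \eqref{defY}, $\E_t[\varrho y]=\bar Y_t$ and $\E_t[\varrho y\one_{\Gamma_j}]=M_t^{-1}\E_t[W\one_{\Gamma_j}]$. Therefore
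\[
\big|\bar Y_t-\E_t[\bar Y_{t^+}\wedge R]\big|\le\eps/3+M_t^{-1}\E_t[W\one_\Gamma]+R\,\E_t[\one_O],
\]
and by right-continuity this holds a.s. for all $t<T$ at once. By Doob's inequality, for any $a>0$ the probability in the statement is at most
\[
\bp\big(\sup_tM_t^{-1}>a\big)+\frac{3a}\eps\,\E[W\one_\Gamma]+\frac{3R}\eps\,\bp(O).
\]
We now choose the parameters, independently of $u$. By Lemma \ref{tight}, take $a$ so that the first term is at most $\eps/3$. By (A2), there is $\eps'>0$ such that the second term is at most $\eps/3$ whenever $\bp(\Gamma)\le2\eps'$. Take $R$ with $\bp(\sup_t\bar Y_t>R)\le\eps'$. Finally, by \eqref{equi}, take $\ell$ with $\bp(O)\le\min(\eps',\eps^2/(9R))$.
\end{proof}

\subsection{A selection lemma}

A sequence of random vectors that is bounded in probability need not have a subsequence that converges in probability. It does have a convergent random subsequence. Precisely \cite{KS}, let $\eta_n$ be $\mathcal G$-measurable and $\R^N$-valued, with $\liminf_n|\eta_n|<\infty$ a.s. Then there are $\mathcal G$-measurable integers $1\le\nu_1<\nu_2<\cdots$ such that $\eta_{\nu_j}$ converges a.s. By Fatou's lemma, the hypothesis holds whenever $(\eta_n)$ is bounded in probability. The next lemma applies this at all dyadic times at once.

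\begin{lemma}\label{select}
Let $\cY_1\supset\cY_2\supset\cdots$ be nonempty sets of adapted $\R^N$-valued processes with a common terminal value $g$. Assume that:
\begin{description}
\item[(a)] for each $t\in D$, the set $\{Y_t:Y\in\cY_1\}$ is bounded in probability;
\item[(b)] if $s\in D$, $(E_j)$ is a finite $\cF_s$-measurable partition of $\Omega$ and $Y^j\in\cY_n$, then some $Y\in\cY_n$ satisfies $Y_t=\sum_j\one_{E_j}Y^j_t$ for all $t\ge s$.
\end{description}
Then there are $Y^n\in\cY_n$ such that $(Y^n_t)_n$ converges in probability for every $t\in D$.
\end{lemma}

\begin{proof}
Let $K_t$ be the closure of $\{Y_t:Y\in\cY_1\}$ for convergence in probability. It is bounded in probability, and $K_T=\{g\}$. A \textit{grid} is a finite set $\pi\subset D$ containing $T$. The space $K_\pi=\prod_{t\in\pi}K_t$ is complete and separable for the distance $d_\pi(y,y')=\max_{t\in\pi}\E[|y_t-y'_t|\wedge1]$. A \textit{system} is a family $C=(C_\pi)$ of nonempty sets $C_\pi\subset K_\pi$, indexed by the grids, with the following properties:
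\begin{description}
\item[(S1)] if $\pi\subset\pi'$ and $y\in C_{\pi'}$, then $y|_\pi\in C_\pi$;
\item[(S2)] if $(E_j)$ is a finite $\cF_{\min\pi}$-measurable partition and $y^j\in C_\pi$, then $\sum_j\one_{E_j}y^j\in C_\pi$;
\item[(S3)] if $s\in D$ and $s<\min\pi$, then every $y\in C_\pi$ extends to an element of $C_{\pi\cup\{s\}}$.
\end{description}
A system is \textit{closed} if every $C_\pi$ is closed.

\step{1}{If $(C^n)$ is a decreasing sequence of systems, then $C_\pi=\bigcap_n\overline{C^n_\pi}$ defines a closed system.}

Properties (S1) and (S2) pass to closures and to intersections. For (S3), let $y\in C_\pi$ and $s<\min\pi$. Choose $y^n\in C^n_\pi$ with $d_\pi(y^n,y)\le2^{-n}$, so that $y^n\to y$ a.s. Extend $y^n$ to an element of $C^n_{\pi\cup\{s\}}$. Since $K_s$ is bounded in probability, there are $\cF_s$-measurable integers $\nu_j\ge j$ such that $y_s^{\nu_j}$ converges a.s. to some $y_s$. Then
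\[
y^{\nu_j}=\sum_{n\ge j}\one_{\{\nu_j=n\}}\,y^n\longrightarrow(y_s,y)\quad\text{a.s.}
\]
For $r\ge j$, (S2) gives $y^{\nu_j\wedge r}\in C^j_{\pi\cup\{s\}}$. Letting $r\to\infty$, we see that $y^{\nu_j}$ lies in the closure of this set. As the sets decrease, $(y_s,y)\in C_{\pi\cup\{s\}}$. This proves (S3). Since $C_{\{T\}}=\{g\}$, it also shows that no $C_\pi$ is empty.

\step{2}{A minimal closed system.}

For each $n$, the sets $\{Y|_\pi:Y\in\cY_n\}$ form a system, by (b). Let $C^0$ be the closed system that Step 1 produces from this sequence. Consider a chain, for inclusion, of closed systems contained in $C^0$. There are countably many grids, and each $K_\pi$ has a countable base. By Lindel\"of's theorem, the chain has the same intersection as some decreasing sequence of its members. By Step 1 this intersection is a closed system. Zorn's lemma now gives a minimal closed system $C\subset C^0$.

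\step{3}{The restriction maps of $C$ have dense range.}

Put $C^{(n)}_\pi=\{y|_\pi:y\in C_{\pi\cup D_n}\}$. These sets are nonempty, are contained in $C_\pi$, decrease in $n$ and satisfy (S1). Let $\pi'=(\pi\cup D_n)\cap[\min\pi,T]$. To check (S2), restrict the given elements of $C_{\pi\cup D_n}$ to $\pi'$, paste them by (S2) for $C$, and extend the result to $\pi\cup D_n$ by repeated use of (S3). To check (S3), restrict to $\pi'$ and extend in the same way to $\pi\cup\{s\}\cup D_n$.

Thus each $C^{(n)}$ is a system. By Step 1 and minimality, $C_\pi=\bigcap_n\overline{C^{(n)}_\pi}$. In particular, the restrictions to $D_n$ of the elements of $C_{D_{n+1}}$ are dense in $C_{D_n}$.

\step{4}{Conclusion.}

Choose successively $y^n\in C_{D_n}$ with $d_{D_n}(y^{n+1}|_{D_n},y^n)\le2^{-n}$. For each $t\in D$, the sequence $(y^n_t)$ is Cauchy in probability. Since $C\subset C^0$, there is $Y^n\in\cY_n$ with $d_{D_n}(Y^n|_{D_n},y^n)\le2^{-n}$. This sequence has the required property.
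\end{proof}

\subsection{Existence of a regular solution for BSDE \eqref{bsde}}

\begin{theorem}\label{main}
Under (A1), (A2) and (A3), the system \eqref{bsde} has a regular solution $(Y,Z)$. Consequently $u^*_t=\hat u(t,Z_t)$ is a Nash equilibrium point, with finite costs $J^i(u^*)=Y^i_0$.
\end{theorem}

\begin{proof}
By Theorem \ref{verif}, only the first assertion needs a proof. Write $Y^u=(Y^{i,u})_i$ and $Z^u=(Z^{i,u})_i$. The relation $u_t=\hat u(t,Z^u_t)$ can be solved backwards in time once $Z^u_t$ is replaced by a forecast of its later values. We select such approximate solutions by Lemma \ref{select} and pass to the limit. The coefficients are never truncated, so (A2) applies to all the approximations.

\step{1}{Approximate equilibria.}

The map $\chi(z)=z/(1+|z|)$ is a homeomorphism from $\R^{Nd}$ onto its open unit ball. For a bounded $\cP$-measurable process $w$, extended by $0$ after $T$, let $A_\ell w$ be a $\cP$-measurable version of
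\[
(A_\ell w)_t=\E_t\Big[\frac1{\delta_\ell}\int_{t+\delta_\ell}^{t+2\delta_\ell}w_s\,ds\Big].
\]
For $u\in\cM$ we have $|A_\ell\chi(Z^u)|<1$ a.e., so we may define $z^{\ell,u}=\chi^{-1}(A_\ell\chi(Z^u))$. Let $\cA_n$ be the set of $u\in\cM$ such that, for a.e. $(t,\omega)$,
\begin{equation}\label{approx}
u_t=\hat u(t,z^{\ell,u}_t)\quad\text{for some }\ell=\ell(t,\omega)\ge n .
\end{equation}

Suppose that $u\in\cM$ satisfies \eqref{approx} on $[s,T]$. Redefine it by $u_t=\hat u(t,z^{n,u}_t)$ on $[s-\delta_n,s)$, then on $[s-2\delta_n,s-\delta_n)$, and so on until time $0$ is reached. By Proposition \ref{rep}(ii), $z_t^{\ell,u}$ depends only on the restriction of $u$ to $[t+\delta_\ell,T]$. Each stage is therefore explicit and preserves \eqref{approx} at later times. We obtain an element of $\cA_n$ that agrees with $u$ on $[s,T]$. The case $s=T$ shows that $\cA_n$ is not empty.

Now let $u^j\in\cA_n$, let $(E_j)$ be a finite $\cF_s$-measurable partition, and let $u\in\cM$ equal $u^j$ on $[s,T]\times E_j$. By Proposition \ref{rep}(ii), we have $Y^u=Y^{u^j}$ on this set, and $z^{\ell,u}=z^{\ell,u^j}$ a.e. there for every $\ell$. Hence $u$ satisfies \eqref{approx} on $[s,T]$, and it can be modified before $s$ so as to belong to $\cA_n$.

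The sets $\cY_n=\{Y^u:u\in\cA_n\}$ thus satisfy (b) of Lemma \ref{select}, and they satisfy (a) by Lemma \ref{tight}. So there is a sequence such that
\begin{equation}\label{seq}
u^n\in\cA_n\quad\text{and}\quad Y^{u^n}_t\text{ converges in probability for every }t\in D .
\end{equation}
The remaining steps use only \eqref{seq}, which is inherited by subsequences. We write $(Y^n,Z^n)$ for $(Y^{u^n},Z^{u^n})$.

\step{2}{Convergence of $(Y^n,Z^n)$.}

Fix $i$ and $\eps>0$, put $\bar Y^n=e^{\theta_iY^{i,n}}$, and take $R,\ell$ from Lemma \ref{grid}. Outside an event of probability at most $2\eps$,
\[
\sup_t|\bar Y^n_t-\bar Y^p_t|\le2\eps+\max_{s\in D_\ell}\ \sup_t\E_t\big|\bar Y^n_s\wedge R-\bar Y^p_s\wedge R\big| .
\]
By \eqref{seq} and Doob's inequality, the last term tends to $0$ in probability as $n,p\to\infty$. Since $\sup_t|Y^n_t|$ is bounded in probability, we may take logarithms. Thus $Y^n$ converges, uniformly on $[0,T]$ in probability, to a continuous adapted process $Y$.

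Let $\Delta=Y^{i,n}-Y^{i,p}$, and let $F^n$ be the $ds$-integrand in \eqref{bsdeu} for $u^n$. As $\Delta_T=0$, It\^o's formula gives
\[
\int_0^T|Z^{i,n}_t-Z^{i,p}_t|^2dt\le2\sup_t|\Delta_t|\int_0^T|F^n_t-F^p_t|\,dt-2\int_0^T\Delta_t(Z^{i,n}_t-Z^{i,p}_t)\,dB_t .
\]
We have $|F^n|\le C(k+|Z^n|^2)$. By Lemma \ref{tight}, the first term on the right tends to $0$ in probability. So does the quadratic variation of the stochastic integral, and hence the integral itself. Therefore $Z^n$ converges in $\mathcal H^0$ to a process $Z$.

\step{3}{The delay disappears.}

Let $\ell_n(t,\omega)\ge n$ be the smallest index for which \eqref{approx} holds for $u^n$, and put $\hat z^n=z^{\ell_n,u^n}$. Thus $u^n_t=\hat u(t,\hat z^n_t)$ a.e. Let $w^n=\chi(Z^n)$ and $w=\chi(Z)$, so that $w^n\to w$ in $L^2(dt\otimes d\bp)$. With the notation $v^\sharp_t=\sup_{r>0}r^{-1}\int_t^{t+r}|v_s|\,ds$, we have a.e.
\[
|\chi(\hat z^n_t)-w_t|\le2\,\E_t\big[(w^n-w)^\sharp_t\big]+\E_t\Big[\sup_{\ell\ge n}\frac1{\delta_\ell}\int_{t+\delta_\ell}^{t+2\delta_\ell}|w_s-w_t|\,ds\Big].
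\]
The first term tends to $0$ in $L^2(dt\otimes d\bp)$ by the Hardy--Littlewood maximal inequality. The second does so by Lebesgue's differentiation theorem and bounded convergence. Hence $\hat z^n\to Z$ in measure.

\step{4}{The pair $(Y,Z)$ solves \eqref{bsde}.}

Along a subsequence, $Z^n\to Z$ in $L^2[0,T]$ a.s., and both $Z^n$ and $\hat z^n$ tend to $Z$ a.e. By (A1)-(i) and (A3)-(ii),
\[
H_i(t,Z^{i,n}_t,u^n_t)=H^*_i(t,\hat z^n_t)+(Z^{i,n}_t-\hat z^{i,n}_t)\cdot\varphi(t,u^n_t)\longrightarrow H^*_i(t,Z_t)\quad\text{a.e.}
\]
The left-hand side is bounded in absolute value by $\sqrt{k_t}\,|Z^n_t|+k_t$, which converges in $L^1[0,T]$ a.s. So the convergence above holds in $L^1[0,T]$ a.s. The quadratic terms and the stochastic integrals converge by Step 2. Passing to the limit in \eqref{bsdeu} yields \eqref{bsde}.

\step{5}{The solution is regular.}

Let $u\in\cM$ and let $\tau\le T$ be a stopping time. Let $v^n\in\cM$ equal $u$ on $[0,\tau]$ and $u^n$ on $(\tau,T]$. By \eqref{defY} and Proposition \ref{rep}(ii),
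\[
M^{i,u}_\tau e^{\theta_iY^{i,n}_\tau}=\E\big[W^{i,v^n}\,\big|\,\cF_\tau\big].
\]
By (A2) and the theorem of de la Vall\'ee-Poussin, there is a convex increasing function $\Psi\ge0$ with $\Psi(x)/x\to\infty$ and $\sup_{v\in\cM}\E[\Psi(W^{i,v})]<\infty$. By Jensen's inequality and Fatou's lemma, this supremum also bounds $\E[\Psi(M^{i,u}_\tau e^{\theta_iY^i_\tau})]$. Hence $M^{i,u}e^{\theta_iY^i}$ is of class (D).
\end{proof}

\section{Sharpness of the integrability condition}\label{secN}

A growth assumption such as \eqref{HMgrowth} bounds the size of the data and guarantees an equilibrium for every game within these bounds. We now determine all bounds with this property. Let $\mathbb B$ be the closed unit ball of $\R^d$, and let $\cV$ be the set of $\cP$-measurable $\mathbb B$-valued processes.

\begin{definition}
An \textit{envelope} $(\kappa,\eta,\bar g)$ consists of $\cP$-measurable processes $\kappa,\eta\ge0$ and a finite $\cF_T$-measurable variable $\bar g\ge0$. We require that $\int_0^T(\kappa_t^2+\eta_t)\,dt<\infty$ a.s. and that $\E[\zeta_T(\kappa w)]=1$ for all $w\in\cV$. A game \textit{obeys} the envelope if it satisfies (A1) and (A3) and if, for some constant $C$, all $i$ and all $u\in U$,
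\[
|\varphi(t,u)|\le\kappa_t,\qquad\theta_ih_i(t,u)\le C+\eta_t,\qquad\theta_ig^i\le C+\bar g .
\]
\end{definition}

To an envelope we attach
\[
\xi=\exp\Big(\bar g+\int_0^T\eta_t\,dt\Big),\qquad\cW=\{\zeta_T(\kappa w)\,\xi:w\in\cV\}.
\]
We will need the following result.

\begin{lemma}[Simons \cite{Simons}]\label{simons}
Let $(F_n)$ be a uniformly bounded sequence of real functions on a set $S$. Suppose that $\sum_np_nF_n$ attains its supremum on $S$ whenever $p_n\ge0$ and $\sum_np_n=1$. Then
\[
\sup_S\ \limsup_nF_n\ \ge\ \inf\big\{\sup_SF:\ F\in\operatorname{conv}\{F_n:n\ge1\}\big\}.
\]
\end{lemma}

\begin{theorem}\label{sharp}
Fix an envelope. Every game obeying it has a Nash equilibrium point with finite costs if and only if $\cW$ is uniformly integrable. More precisely:
\begin{description}
\item[(i)] If $\cW$ is uniformly integrable, every game obeying the envelope has a Nash equilibrium point with finite costs.
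\item[(ii)] If $\cW\subset L^1(\bp)$ but $\cW$ is not uniformly integrable, some two-player game obeying the envelope has no Nash equilibrium point. In this game $\theta_1=\theta_2=1$, $U_1=U_2=\mathbb B$, the costs $J^1,J^2$ are bounded on $\cM$, and $\hat u(t,\cdot)$ is Lipschitz for each $(t,\omega)$.
\item[(iii)] If $\cW\not\subset L^1(\bp)$, some game obeying the envelope, with $\theta_i=1$, has $J^i\equiv+\infty$ for all $i$.
\end{description}
\end{theorem}

\begin{proof}
In a game obeying the envelope, each $W^{i,u}$ is bounded by $e^{C(1+T)}$ times an element of $\cW$. So (i) follows from Theorem \ref{main}. For (iii), choose $w$ with $\zeta_T(\kappa w)\xi\notin L^1$, and take $\varphi=\kappa w$, $h_i=\eta$ and $g^i=\bar g$, whatever the actions.

We turn to (ii). We construct a maximization problem without a solution, and then a game in which any equilibrium would solve that problem.

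\step{1}{The family $\cW$ is bounded in $L^1$.}

Otherwise there are $w^n\in\cV$, $n\ge1$, with $\E[\zeta_T(\kappa w^n)\xi]\ge2^n$. The series of martingales $\zeta=\sum_n2^{-n}\zeta(\kappa w^n)$ converges in $L^1$. It therefore converges uniformly in probability, and its Brownian integrands converge in $\mathcal H^0$. It follows that $\zeta=\zeta(\kappa w)$, where $w=\zeta^{-1}\sum_n2^{-n}\zeta(\kappa w^n)w^n$ belongs to $\cV$. But $\E[\zeta_T\xi]=\infty$, a contradiction.

Let $c=\sup_{W\in\cW}\E[W]$. Since $\cW$ is bounded but not uniformly integrable, there are $\delta>0$ and events $A'_n$ with $\bp(A'_n)\le2^{-n}$ and $\sup_{W\in\cW}\E[W\one_{A'_n}]\ge2\delta$. The events $A_n=\bigcup_{l\ge n}A'_l$ decrease, and
\begin{equation}\label{nonUI}
\bp(A_n)\to0,\qquad\sup_{W\in\cW}\E[W\one_{A_n}]\ge2\delta\quad\text{for all }n .
\end{equation}

\step{2}{There is a $\cP$-measurable process $\lambda$ with values in $[\frac12,1)$ such that}
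\begin{equation}\label{shrink}
\E\big[|\zeta_T(\kappa w)-\zeta_T(\lambda\kappa w)|\,\xi\big]\le\delta\qquad\text{for all }w\in\cV .
\end{equation}

Put $V^w_t=\E_t[\zeta_T(\kappa w)\xi]/\zeta_t(\kappa w)$. This process is continuous, $V^w_0\le c$, and its value at a stopping time depends only on $w$ after that time. For $j\ge1$ let
\[
\rho^w_j=\inf\{t:V^w_t\ge c+j\}\wedge T,\qquad\rho_j=\operatorname*{ess\,inf}_{w\in\cV}\rho^w_j .
\]
Then $\rho_j$ is the decreasing limit of a sequence of finite minima $\rho=\min_l\rho^{w^l}_j$, so it is a stopping time. Given such a minimum, let $w=0$ on $[0,\rho]$ and $w=w^l$ afterwards, where $l$ is the first index with $\rho^{w^l}_j=\rho$. Then
\[
c\ge\E[\zeta_T(\kappa w)\xi]=\E[V^w_\rho]\ge(c+j)\,\bp(\rho<T).
\]
Hence $\bp(\rho_j<T)\le c/(c+j)$. Let $\tau_0=0$ and $\tau_j=\rho_j\wedge\inf\{t:\int_0^t\kappa_s^2\,ds\ge c+j\}$. These stopping times are nondecreasing, $\bp(\tau_j<T)\to0$, and
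\[
\int_0^{\tau_j}\kappa_t^2\,dt\le c+j,\qquad V^w_{\tau_j}\le c+j\quad\text{for all }w\in\cV .
\]
Choose numbers $\beta_j\in(0,\frac14]$ with $\sum_{j\ge1}2\beta_j(c+j)^{3/2}\le\delta$. Put $\lambda=1-2\beta_j$ on $(\tau_{j-1},\tau_j]$, and $\lambda=\frac12$ on the remaining null set.

For $w\in\cV$, let $w^{[j]}$ equal $w$ on $[0,\tau_j]$ and $\lambda w$ afterwards. The processes $w^{[j]}$ and $w^{[j-1]}$ differ only on $(\tau_{j-1},\tau_j]$, and there by at most $2\beta_j$. The two corresponding measures on $\cF_{\tau_j}$ thus have relative entropy at most $2\beta_j^2(c+j)$. Conditioning on $\cF_{\tau_j}$ and using Pinsker's inequality, we obtain
\begin{align*}
\E\big[|\zeta_T(\kappa w^{[j]})-\zeta_T(\kappa w^{[j-1]})|\,\xi\big]
&=\E\big[|\zeta_{\tau_j}(\kappa w^{[j]})-\zeta_{\tau_j}(\kappa w^{[j-1]})|\,V^{\lambda w}_{\tau_j}\big]\\
&\le2\beta_j(c+j)^{3/2}.
\end{align*}
Now $w^{[0]}=\lambda w$ a.e., and $\zeta_T(\kappa w^{[j]})=\zeta_T(\kappa w)$ on $\{\tau_j=T\}$. Summing over $j$ and applying Fatou's lemma gives \eqref{shrink}.

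\step{3}{A supremum that is not attained.}

For $w\in\cV$ let
\[
\Xi^w=\zeta_T(\lambda\kappa w)\,\xi\,\exp\Big(-\frac12\int_0^T\lambda_t|w_t|^2dt\Big).
\]
Then $\E[\Xi^w]\le c$. By \eqref{nonUI} and \eqref{shrink}, $\sup_w\E[\Xi^w\one_{A_n}]\ge\delta':=\delta e^{-T/2}$ for all $n$. Let $\eps=\delta'/(2c)$ and $F_n(w)=\E[\Xi^w(\eps+\one_{A_n})]$.

For every $w$ we have $\lim_nF_n(w)\le\delta'/2$. On the other hand, the $A_n$ decrease, so every finite convex combination of the $F_n$ has supremum at least $\delta'$. By Lemma \ref{simons}, there are $p_n\ge0$ with sum $1$ such that $\psi=\eps+\sum_np_n\one_{A_n}$ has the following property:
\begin{equation}\label{noatt}
w\mapsto\E[\Xi^w\psi]\ \text{ does not attain its supremum on }\cV .
\end{equation}
Note that $\eps\le\psi\le1+\eps$.

\step{4}{The game.}

Let $\alpha=(1+\lambda)/2$ and $\beta=(1-\lambda)/2$. These processes are positive, with $\alpha+\beta=1$ and $\alpha-\beta=\lambda$. The two players choose $u\in\mathbb B$ and $v\in\mathbb B$. We take $\theta_1=\theta_2=1$ and
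\begin{gather*}
\varphi=\kappa_t(\alpha_tv-\beta_tu),\qquad h_1=\eta_t+\tfrac12\big(\beta_t|u|^2-\alpha_t|v|^2\big),\qquad h_2=|u-v|^2,\\
g^1=\bar g+\ln\psi,\qquad g^2=0 .
\end{gather*}
With $\Lambda_t(p,a)=\kappa_t\,p\cdot a-\frac12|a|^2$, the first Hamiltonian is
\begin{equation}\label{H1}
H_1(t,p,(u,v))=\eta_t+\alpha_t\Lambda_t(p,v)-\beta_t\Lambda_t(p,u).
\end{equation}
Let $\Pi$ be the projection onto $\mathbb B$. Then (A3) holds with
\[
\hat u^1(t,z)=\Pi(\kappa_tz^1),\qquad\hat u^2(t,z)=\Pi\big(\hat u^1(t,z)-\tfrac12\alpha_t\kappa_tz^2\big),
\]
which is Lipschitz in $z$. The game obeys the envelope. Its costs are bounded, since $0\le J^2\le4T$ and $\eps e^{-T/2}\le e^{J^1}\le(1+\eps)e^{T/2}c$.

\step{5}{This game has no Nash equilibrium point.}

Suppose that $(u,v)$ is one. We have $J^2(u,v)\ge0$, with equality exactly when $v=u$ a.e. So $v=u$ a.e. Let $(Y,Z)=(Y^{1,(u,u)},Z^{1,(u,u)})$ and $u'=\Pi(\kappa Z)$, so that $u'_t$ maximizes $\Lambda_t(Z_t,\cdot)$ over $\mathbb B$.

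Put $S=M^{1,(u',u)}e^Y$ and
\[
I_t=\int_0^tS_s\beta_s\big(\Lambda_s(Z_s,u'_s)-\Lambda_s(Z_s,u_s)\big)\,ds\ \ge0 .
\]
By Lemma \ref{ito} and \eqref{H1}, $S+I$ is a positive local martingale. Therefore
\[
e^{J^1(u',u)}+\E[I_T]\le e^{Y_0}=e^{J^1(u,u)} .
\]
Player 1 cannot gain by deviating, so $I_T=0$ a.s. Thus $u_t$ itself maximizes $\Lambda_t(Z_t,\cdot)$ a.e.

Now take any $w\in\cV$ and put $S^w=M^{1,(w,w)}e^Y$. By Lemma \ref{ito} and \eqref{H1}, its drift is
\[
S^w_t\lambda_t\big(\Lambda_t(Z_t,w_t)-\Lambda_t(Z_t,u_t)\big)\le0 .
\]
So $S^w$ is a positive supermartingale, and its terminal value is $W^{1,(w,w)}=\Xi^w\psi$. Hence $\E[\Xi^w\psi]\le e^{Y_0}=\E[\Xi^u\psi]$ for all $w\in\cV$. This contradicts \eqref{noatt}.
\end{proof}

The following example shows that case (ii) does occur.

\begin{example}
Let $d=1$ and $t_j=T(1-2^{-j})$. For $j\ge1$, split $(t_{j-1},t_j]$ into a first half $I_j$ and a second half $I'_j$. Let $\Delta_j$ and $\Delta'_j$ be the increments of $B$ over these intervals, and put
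\[
R_j=\{\Delta_l>0\text{ and }\Delta'_l>0\text{ for all }l<j\},\qquad E_j=R_j\cap\{\Delta_j\le0\}.
\]
Let $\kappa=j|I_j|^{-1/2}$ on $I_j\times R_j$ and $\bar g=j\ln2$ on $E_j$. Set both to $0$ elsewhere, and let $\eta=0$. Since $\bp(R_j)\to0$, we have $\int_0^T\kappa_t^2\,dt<\infty$ a.s.

Fix $w\in\cV$ and write $\zeta=\zeta(\kappa w)$. This is a martingale on each $[0,t_j]$, and outside $R_j$ it is constant after $t_{j-1}$. Let $r_j=\E[\zeta_{t_{j-1}}\one_{R_j}]$ and $e_j=\E[\zeta_{t_j}\one_{E_j}]$. There is no drift on $I'_j$, so $r_{j+1}=(r_j-e_j)/2$. Hence $r_j\to0$, and $\E[\zeta_T]\ge1-r_j$ gives $\E[\zeta_T]=1$. Moreover,
\[
\E[\zeta_T\xi]\le1+\sum_j2^je_j=1+\sum_j\big(2^jr_j-2^{j+1}r_{j+1}\big)\le3 .
\]
Now take $w=1$ up to $t_{j-1}$ and $w=-1$ afterwards. With $\Phi$ the standard normal distribution function,
\[
\E[\zeta_T\xi\one_{E_j}]=2^je_j=2\prod_{l\le j}\Phi(l)\ge2\prod_{l\ge1}\Phi(l)>0 .
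\]
As $\bp(E_j)\to0$, the family $\cW$ is not uniformly integrable.
\end{example}

\section{Markovian games}\label{secM}

We now return to the framework of \cite{HM}, without its growth restrictions.

\medskip\noindent\textbf{Assumptions (A4)}
\begin{description}
\item[(i)] The state solves $dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t$, $X_0=x_0\in\R^m$, on the whole of $[0,T]$. The functions $b,\sigma$ are Borel, locally bounded, and locally Lipschitz in $x$ uniformly in $t$.
\item[(ii)] The data are Borel functions $\varphi(t,X_t,u)$, $h_i(t,X_t,u)$, $g^i(X_T)$ and $\hat u(t,X_t,z)$. The functions $\varphi$ and $h_i$ are bounded on $[0,T]\times K\times U$ for every compact $K\subset\R^m$.
\end{description}

\subsection{Equilibrium points in feedback form}

\begin{theorem}\label{markov}
Assume (A1)--(A4). Suppose that for all $s<t$ the conditional law of $X_t$ given $X_s$ has a Lebesgue density. Then \eqref{bsde} has a regular solution with $Y_t=\varpi(t,X_t)$ and $Z_t=\mathfrak z(t,X_t)$ a.e., where $\varpi$ and $\mathfrak z$ are Borel. In particular, $\hat u(t,X_t,\mathfrak z(t,X_t))$ is a Nash equilibrium point.
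\end{theorem}

\begin{proof}
All $\sigma$-algebras below are completed. Call a process \textit{Markovian} if it is a.e. equal to a Borel function of $(t,X_t)$. A measurable vector-valued process $w$ is Markovian as soon as $w_t$ is $\sigma(X_t)$-measurable for almost every $t$. To see this, condition $w/(1+|w|)$ on $(t,X_t)$ in the space $[0,T]\times\Omega$.

Let $\mathcal G_t=\sigma(X_t,\,B_s-B_t:s\ge t)$. By (A4)-(i), $X_s$ is $\mathcal G_t$-measurable for $s\ge t$. Also, $\E_t$ maps nonnegative or integrable $\mathcal G_t$-measurable variables to $\sigma(X_t)$-measurable ones.

Suppose that $u$ is Markovian on $[s,T]$, and let $t\ge s$. Then $e^{\theta_ig^i}M^{i,u}_T/M^{i,u}_t$ is $\mathcal G_t$-measurable, so $Y^u_t$ is $\sigma(X_t)$-measurable. For $t'>t$, the integral $\int_t^{t'}Z^u_r\,dr$ is an increment of $\langle Y^u,B\rangle$, and so it is $\mathcal G_t$-measurable. Letting $t'\downarrow t$, we see that $Z^u_t$ is measurable for both $\mathcal G_t$ and $\cF_t$, for almost every $t\ge s$. Hence $Z^u$ is Markovian on $[s,T]$, and $z^{n,u}$ is Markovian on $[(s-\delta_n)^+,T]$.

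By induction, the backward construction in Step 1 of the proof of Theorem \ref{main}, started at $s=T$, gives a Markovian control $u^n\in\cA_n$. For $t\in D$ we can then write $e^{\theta_iY^{i,u^n}_t}=y^{i,n}_t(X_t)$ with $y_t^{i,n}\ge0$ Borel.

Extract a subsequence along which $y^{i,n}_t\wedge R$ converges weakly$^*$ in $L^\infty(\R^m)$ for all $i$, all $t\in D$ and all integers $R\ge1$. Testing against the conditional density, we see that $\E_s[y^{i,n}_t(X_t)\wedge R]$ converges a.s. for every $s<t$. By Lemmas \ref{grid} and \ref{tight}, $Y^{u^n}_s$ is then Cauchy in probability for every $s\in D$. This is \eqref{seq}. Steps 2--5 of the proof of Theorem \ref{main} now give a regular solution. It is a limit in measure of Markovian processes, so it is Markovian.
\end{proof}

\subsection{Explicit growth conditions}

Recall that $f=b+\sigma\varphi$. Assumption (A2) can be checked with a Lyapunov function.

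\begin{proposition}\label{lyap}
Assume (A4) and $x\cdot f(t,x,u)+|\sigma(t,x)|^2\le C(1+|x|^2)$. Suppose that there are $p>1$ and $V_i\in C^{1,2}([0,T]\times\R^m)$ such that $V_i(T,\cdot)\ge p\theta_ig^i$ and, for all $(t,x,u)$,
\begin{equation}\label{super}
\partial_tV_i+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2V_i)+f\cdot\nabla V_i+\tfrac12|\sigma^\top\nabla V_i|^2+p\theta_ih_i\le0 .
\end{equation}
Then (A1) and (A2) hold.
\end{proposition}

\begin{proof}
The paths of $X$ are bounded, so (A1)-(i) holds. For $r>|x_0|$ let $\tau_r=\inf\{t:|X_t|\ge r\}\wedge T$. The family $\{\zeta^u_{\tau_r}\}_u$ consists of probability densities and is bounded in $L^2$. Apply It\^o's formula and Gronwall's lemma to $|X_{t\wedge\tau_r}|^2$ under the measure $\zeta^u_{\tau_r}\,d\bp$. This gives
\[
\E[\zeta^u_{\tau_r}\one_{\{\tau_r<T\}}]\le C'/r^2,
\]
with $C'$ independent of $r$ and $u$. Hence $\E[\zeta^u_T]\ge1-C'/r^2$ for all $r$, which proves (A1)-(ii). Moreover $\zeta^u_T\le\zeta^u_{\tau_r}+\zeta^u_T\one_{\{\tau_r<T\}}$, and the last term has mean at most $C'/r^2$. So $\{\zeta^u_T\}_u$ is uniformly integrable.

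By \eqref{super}, the process $\exp\big(V_i(t,X_t)+p\theta_i\int_0^th_i(s,X_s,u_s)\,ds\big)$ is a positive local supermartingale under $\bp^u$. H\"older's inequality under $\bp^u$ then gives, for every $A\in\cF_T$,
\[
\E[W^{i,u}\one_A]\le e^{V_i(0,x_0)/p}\ \E[\zeta^u_T\one_A]^{1-1/p}.
\]
This proves (A2).
\end{proof}

Given $\varsigma>0$, $a\in\R$ and $c,q\ge0$, let $[0,T^*)$ be the maximal interval of existence of the solution of
\begin{equation}\label{ric}
\rho'=2\varsigma^2\rho^2+2a\rho+c,\qquad\rho(0)=q .
\end{equation}
This solution is nonnegative. We have
\[
T^*=\int_q^\infty\frac{dy}{2\varsigma^2y^2+2ay+c}
\]
if the denominator is positive on $[q,\infty)$, and $T^*=\infty$ otherwise.

\begin{theorem}\label{quad}
Consider the games that satisfy (A3), (A4) and, for some constant $C$,
\begin{equation}\label{qb}
\sigma\sigma^\top\le\varsigma^2I,\qquad x\cdot f\le C+a|x|^2,\qquad\theta_ih_i\le C+c|x|^2,\qquad\theta_ig^i\le C+q|x|^2 .
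\end{equation}
\begin{description}
\item[(i)] If $T<T^*$, each of them has a Nash equilibrium point with finite costs. Under the density hypothesis of Theorem \ref{markov}, it can be taken in feedback form.
\item[(ii)] If $T\ge T^*$ and $d=m$, one of them, with $\sigma=\varsigma I$ and $\theta_i=1$, has $J^i\equiv+\infty$ for all $i$.
\end{description}
\end{theorem}

\begin{proof}
(i) By continuous dependence on parameters, there is $p>1$ such that the solution $\rho_p\ge0$ of \eqref{ric}, with $(pc,pq)$ in place of $(c,q)$, exists on $[0,T]$. Take
\[
V_i(t,x)=\rho_p(T-t)|x|^2+C_1(1+T-t).
\]
When \eqref{qb} is inserted in the left-hand side of \eqref{super}, the terms in $|x|^2$ cancel. What remains is at most $-C_1+(m\varsigma^2+2C)\rho_p(T-t)+pC$. For $C_1$ large this is negative, and $V_i(T,\cdot)\ge p\theta_ig^i$. We conclude by Proposition \ref{lyap} and Theorems \ref{main} and \ref{markov}.

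(ii) Take $b=0$, $\varphi=ax/\varsigma$, $h_i=c|x|^2$ and $g^i=q|x|^2$. Under $\bp^u$, the state solves $dX=aX\,dt+\varsigma\,dB^u$. For $0<t<T^*$, the classical Cameron--Martin formula for this Gaussian process reads
\[
\E^u\Big[e^{c\int_{T-t}^T|X_s|^2ds+q|X_T|^2}\,\Big|\,\cF_{T-t}\Big]=\exp\Big(\rho(t)|X_{T-t}|^2+m\varsigma^2\int_0^t\rho(s)\,ds\Big).
\]
Since $h_i\ge0$ and $\rho\ge0$, letting $t\uparrow T^*$ gives
\[
J^i(u)\ge m\varsigma^2\int_0^{T^*}\rho(s)\,ds=m\varsigma^2\int_q^\infty\frac{y\,dy}{2\varsigma^2y^2+2ay+c}=+\infty .\qedhere
\]
\end{proof}

\begin{remark}
Under the assumptions of \cite{HM}, (A4) holds, and $X$ has transition densities by Aronson's estimates (see \cite[Lemma 4.1]{HM}). By \eqref{HMgrowth}, the bounds \eqref{qb} hold with fixed $\varsigma,a$ and with $c,q>0$ as small as we wish. Since $T^*\to\infty$ as $c,q\to0$, Theorem \ref{quad} gives a feedback equilibrium on every horizon. This recovers the equilibrium theorem of \cite{HM}. The same argument covers all costs of order $o(|x|^2)$.
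\end{remark}

Finally, a superlinear restoring drift allows costs of any polynomial order.

\begin{corollary}
Assume (A3), (A4) and $\sigma\sigma^\top\le\varsigma^2I$. Let $r>1$, $a>0$ and $c,q\ge0$, and suppose that
\[
x\cdot f\le C-a|x|^{r+1},\qquad\theta_ih_i\le C+c|x|^{2r},\qquad\theta_ig^i\le C+\frac q{r+1}|x|^{r+1}.
\]
If $\frac12\varsigma^2\rho^2-a\rho+c<0$ for some number $\rho>q$, then for every $T>0$ the game has a Nash equilibrium point with finite costs.
\end{corollary}

\begin{proof}
Choose $p>1$ with $pq\le\rho$ and $\frac12\varsigma^2\rho^2-a\rho+pc<0$. For $V_i=\rho|x|^{r+1}/(r+1)+C_1(1+T-t)$, the left-hand side of \eqref{super} is at most
\[
\big(\tfrac12\varsigma^2\rho^2-a\rho+pc\big)|x|^{2r}+C_2(1+|x|^{r-1})-C_1,
\]
where $C_2$ does not depend on $C_1$. For $C_1$ large this is negative, and $V_i(T,\cdot)\ge p\theta_ig^i$. Proposition \ref{lyap} and Theorem \ref{main} apply.
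\end{proof}

\end{document}
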